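\documentclass[final]{siamltex}
\usepackage{amsmath, amssymb}

\title{An Elementary Proof of the Brownian Limit for Fast Axonal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\def\ep{\varepsilon}

\begin{document}

\maketitle

\begin{abstract}
In the model of axonal transport studied by Popovic, McKinley and Reed, a vesicle in the continuum limit alternates between exponentially distributed runs at constant speed and exponentially distributed pauses. We give a short proof of their functional law of large numbers and functional central limit theorem for its position, for all positive speeds and switching rates. We sample one Brownian path at Poisson times, as Nguyen and Peralta do for the symmetric telegraph process, and join the sampled values by lines of two fixed slopes. The result is exactly the centered position of a vesicle whose initial state is decided by a fair coin. Both limits then follow from the strong law of large numbers and the continuity of Brownian paths. This argument uses no central limit theorem, martingale, embedding theorem or tightness criterion. We also record short proofs, by standard methods, of the continuum limit and of the Poisson equilibrium of the compartmental model.
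\end{abstract}

\section{Introduction}

A neuron supplies its axon with material packed in vesicles. Motor proteins carry a vesicle along a microtubule for a while, after which it detaches and waits to be picked up again. When many vesicles are labeled together, these irregular motions produce a pulse that advances at constant speed and slowly widens.

Reed, Venakides and Blum \cite{reed90} explained this behavior by a perturbation analysis of linear reaction-hyperbolic equations, later made rigorous by Friedman and Craciun \cite{friedman06}. Brooks \cite{B99} followed a single vesicle and showed that its position at a large fixed time is nearly Gaussian. Popovic, McKinley and Reed \cite{PMR} derived Brooks's process from a compartmental model and proved that its whole centered trajectory converges to Brownian motion. This is their principal limit theorem \cite[Proposition 3.4]{PMR}, and it is the subject of the present paper. Their proof constructs perturbed test functions, checks compact containment, and applies the averaging theorem of Kurtz \cite{k92}.

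Two other routes to such limits are standard. One approximates the position by a martingale and quotes the martingale functional central limit theorem \cite{bhat82}\cite{ginkel21}. The other cuts the path into independent cycles and combines an invariance principle for sums with a random change of time \cite{fagg14}\cite{pedicone25}. Either can be written briefly, but in both the passage to Brownian motion is made by the general theorem that is quoted.

Closer to our argument is work on the symmetric telegraph process, which has opposite velocities and a single switching rate. Griego, Heath and Ruiz-Moncayo \cite{GHR} coupled it to Brownian motion by Skorokhod embedding. Nguyen and Peralta replaced the embedding theorem by observation of Brownian motion at Poisson times, first with the Wiener--Hopf factorization \cite{NP19} and then as an explicit embedding of random walks with double exponential steps, including asymmetric ones \cite{NP20}. The note \cite{NP20} is the closest earlier work, and the use of Poisson sampling for this purpose is theirs. Paths with exponential rises and falls had earlier been found inside Brownian motion by Le Gall and by Neveu and Pitman; see \cite{PW}.

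We add two observations. First, however unequal the switching rates are, the rises and the falls of the \emph{centered} vesicle path have the same exponential law. Symmetric Brownian increments can therefore generate the asymmetric motion. Second, the intermediate value theorem makes the resulting polygon an exact time change of the Brownian path, so there is no interpolation error to estimate. The conclusion is then reached by the scaling argument that ends the classical embedding proof of Donsker's theorem \cite[Section 5.3]{MP}, which we write out.

\subsection{Summary of Results}

In Section \ref{sec:model} we recall the model and fix the constants.

In Section \ref{sec:particle} we follow one particle. The limit theorem of \cite{PMR} is Proposition \ref{prop:wavefront}, with the original hypotheses and conclusions. Its proof rests only on Lemma \ref{lem:uniform} and Lemma \ref{lem:clock}. We also recover the continuum limit \cite[Proposition 3.3]{PMR}, and show that the Brownian limit holds for the compartmental particle whenever the compartment size tends to zero, however slowly.

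In Section \ref{sec:system} we verify the remaining structural result of that paper, the product Poisson equilibrium \cite[Proposition 4.1]{PMR}. We do not revisit its applications to delivery and recovery times.

\section{The model and its parameters}
\label{sec:model}

Fix a speed $v>0$, a binding rate $k_1>0$ and an unbinding rate $k_2>0$.

\begin{definition}\emph{(Single particle)}
Let $(\xi_t)_{t\ge0}$ be the Markov chain on $\{0,1\}$ that jumps from $1$ (on transport) to $0$ (off transport) at rate $k_2$, and back at rate $k_1$.
\begin{itemize}
\item[$\cdot$] The non-compartmental particle has position $X_t=v\int_0^t\xi_s\,ds$.
\item[$\cdot$] For $\delta>0$, the compartmental particle $X^\delta$ starts at $0$ and steps forward by $\delta$ at rate $r\xi_t$, where $r=v/\delta$.
\end{itemize}
\end{definition}

This assignment of rates is the one used in the results and proofs of \cite{PMR}; the labels $k_1,k_2$ are interchanged in Definition 3.2 there. A single particle is followed on the whole half-line.

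We write
\[
k=k_1+k_2,\qquad \mu=\frac{k_1v}{k},\qquad \sigma^2=\frac{2k_1k_2v^2}{k^3},\qquad a=\frac{v}{2k},\qquad m=\frac{k}{4k_1k_2}.
\]
Here $\mu$ and $\sigma^2$ will be the limiting velocity and variance per unit time. The length $a$ and the time $m$ are the scales of our construction. All the algebra we need is contained in the identities
\begin{equation}\label{eq:const}
\frac{v-\mu}{a}=2k_2,\qquad \frac{\mu}{a}=2k_1,\qquad
\frac12\Big(\frac1{2k_2}+\frac1{2k_1}\Big)=m=\frac{2a^2}{\sigma^2}.
\end{equation}
For the values estimated in \cite{PMR}, namely $v=1$ micron per second, $k_2=1\,s^{-1}$ and $k_1=\frac13\,s^{-1}$, the length $a$ is $3/8$ of a micron and $m$ is one second.

\section{Dynamics of a Single Particle}
\label{sec:particle}

\subsection{The continuum limit}

The following deterministic fact turns a law of large numbers into a statement about paths. Throughout, $n$ may tend to infinity through real values.

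\begin{lemma}\label{lem:uniform}
If $f:[0,\infty)\to\mathbb R$ is bounded on bounded intervals and $f(s)/s\to0$ as $s\to\infty$, then $\sup_{s\le t}|f(ns)|/n\to0$ as $n\to\infty$, for every $t>0$.
\end{lemma}

\begin{proof}
For each $\ep>0$ there is $C<\infty$ such that $|f(s)|\le C+\ep s$ for all $s$. The supremum is then at most $C/n+\ep t$.
\end{proof}

The continuum limit now follows from the usual Poisson representation of a counting process \cite[Chapter 6]{ek86}.

\begin{proposition}\label{prop:on-off}
The processes $X^\delta$ and $X$ can be realized together so that, almost surely, $\sup_{s\le t}|X^\delta_s-X_s|\to0$ as $\delta\to0$ for every $t>0$. In particular $X^\delta\Rightarrow X$ on the Skorokhod space.
\end{proposition}

\begin{proof}
Let $\Pi$ be a rate one Poisson process independent of $\xi$. Given $\xi$, the process $\Pi(X_s/\delta)$ is Poisson with intensity $r\xi_s$, so we may take $X^\delta_s=\delta\,\Pi(X_s/\delta)$. Since $0\le X_s\le vs$,
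\begin{equation}\label{eq:poisson}
\sup_{s\le t}|X^\delta_s-X_s|\le\sup_{x\le vt}|\delta\,\Pi(x/\delta)-x|.
\end{equation}
By the strong law, Lemma \ref{lem:uniform} applies to $f(x)=\Pi(x)-x$ with $n=1/\delta$.
\end{proof}

\subsection{The Brownian limit}

The centered position $X_t-\mu t$ rises at speed $v-\mu$ during a run and falls at speed $\mu$ during a pause. The mean rise $(v-\mu)/k_2$ and the mean fall $\mu/k_1$ are both equal to $v/k$. This suggests choosing the displacements first, from a symmetric law, and reading the durations off from them.

\begin{lemma}\label{lem:clock}
Let $\xi_0$ be uniform on $\{0,1\}$. Then $X$ can be realized together with a standard Brownian motion $B$ and a nonnegative, nondecreasing process $\theta$ so that, almost surely,
\[
X_t-\mu t=\sigma B(\theta_t)\ \mbox{ for all } t\ge 0,\qquad
\lim_{t\to\infty}\frac{\theta_t}{t}=1,\qquad \lim_{t\to\infty}\frac{X_t}{t}=\mu .
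\]
\end{lemma}

\begin{proof}
Let $0=S_0<S_1<\cdots$ be independent of $B$, with i.i.d.\ exponential gaps of mean $m$, and put $D_j=\sigma B(S_j)-\sigma B(S_{j-1})$. Conditioning on the gaps shows that the $D_j$ are i.i.d., with
\[
\E\, e^{iuD_j}=\E\, e^{-\sigma^2u^2S_1/2}=\frac1{1+m\sigma^2u^2/2}=\frac{1}{1+a^2u^2}.
\]
This is the characteristic function of the density $e^{-|x|/a}/(2a)$. So the sign of $D_j$ is a fair coin, and $|D_j|$ is independent of the sign and exponential with mean $a$.

Let $Y$ start at $0$ and make the displacements $D_1,D_2,\dots$ in turn, moving up at speed $v-\mu$ and down at speed $\mu$. Call the time interval $[T_{j-1},T_j)$ spent on $D_j$ the $j$th \emph{leg}, where $T_0=0$. On this leg set $\xi_t=1$ if $D_j>0$, and $\xi_t=0$ otherwise.

The legs are independent, and each has state $1$ or $0$ with probability $1/2$. By \eqref{eq:const}, a leg lasts an exponential time of rate $2k_2$ in state $1$ and of rate $2k_1$ in state $0$. A sojourn of $\xi$ in either state consists of a geometric number of legs with mean $2$. The sojourns are therefore independent and exponential, with rates $k_2$ and $k_1$ respectively. Thus $\xi$ is the on/off chain, and
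\[
Y_t=\int_0^t(v\xi_s-\mu)\,ds=X_t-\mu t.
\]

By \eqref{eq:const} the mean duration of a leg is $m$, so the strong law of large numbers gives
\[
S_j/j\to m,\qquad T_j/j\to m,\qquad Y_{T_j}/j=(D_1+\dots+D_j)/j\to0\qquad\mbox{a.s.}
\]
For $t$ in the $j$th leg, $Y_t$ lies between $Y_{T_{j-1}}=\sigma B(S_{j-1})$ and $Y_{T_j}=\sigma B(S_j)$. Hence $Y_t/t\to0$. Moreover, by the intermediate value theorem there is a first time $\theta_t\in[S_{j-1},S_j]$ at which $\sigma B$ equals $Y_t$. Since $Y$ is monotone on each leg, $\theta$ is nondecreasing. Finally,
\[
\frac{S_{j-1}}{T_j}\le\frac{\theta_t}{t}\le\frac{S_j}{T_{j-1}}\qquad (j\ge2),
\]
and both bounds tend to $1$.
\end{proof}

We can now prove the limit theorem of \cite{PMR}.

\begin{proposition}\label{prop:wavefront}
Let $v,k_1,k_2>0$, and let the particle start on transport at $X_0=0$. Then
\[
\sup_{s\le t}\Big|\frac{X_{ns}}{n}-\frac{k_1v}{k_1+k_2}\,s\Big|\;\mathop{\longrightarrow}\limits_{n\to\infty}\;0\quad\mbox{a.s., for every } t>0,
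\]
and, for a standard Brownian motion $B$,
\[
\sqrt n\Big(\frac{X_{ns}}{n}-\frac{k_1v}{k_1+k_2}\,s\Big)_{s\ge0}\;\mathop{\Longrightarrow}\limits_{n\to\infty}\;
\sqrt{\frac{2k_1k_2v^2}{(k_1+k_2)^3}}\;(B_s)_{s\ge0}
\]
in distribution on $C[0,\infty)$, with the topology of locally uniform convergence.
\end{proposition}

\begin{proof}
Both claims depend only on the law of $X$, so we may choose its realization. We begin with the particle of Lemma \ref{lem:clock} and correct the initial state at the end. The first claim is Lemma \ref{lem:uniform} applied to $f(s)=X_s-\mu s$.

For the second, put $B^n(s)=B(ns)/\sqrt n$ and $\theta^n_s=\theta_{ns}/n$. Each $B^n$ is a standard Brownian motion, and
\[
Z^n_s:=\frac{X_{ns}-\mu ns}{\sqrt n}=\sigma B^n(\theta^n_s).
\]
Consequently, for $t,\ep>0$ and $0<h<1$,
\begin{align*}
\p\Big\{\sup_{s\le t}|Z^n_s-\sigma B^n(s)|>\ep\Big\}
&\le \p\Big\{\sup_{s\le t}|\theta^n_s-s|>h\Big\}\\
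&\quad+\p\Big\{\sup_{\substack{s,u\le t+1\\ |s-u|\le h}}\sigma|B(s)-B(u)|>\ep\Big\}.
\end{align*}
The first term on the right tends to $0$ as $n\to\infty$, by Lemma \ref{lem:uniform} applied to $f(s)=\theta_s-s$. The second does not depend on $n$, and tends to $0$ as $h\to0$ because $B$ is uniformly continuous on $[0,t+1]$. So the distance from $Z^n$ to $\sigma B^n$ in $C[0,\infty)$ tends to $0$ in probability. For every bounded Lipschitz function $F$ on that space it follows that
\[
\E F(Z^n)-\E F(\sigma B)=\E\big[F(Z^n)-F(\sigma B^n)\big]\to0,
\]
which is the second claim.

To start on transport, insert one extra leg in state $1$ before all the others, with an independent exponential duration $\tau$ of rate $2k_2$. The new state process is the on/off chain started from $1$. The new position is $v\min(t,\tau)+X_{(t-\tau)^+}$, which differs from $X_t$ by at most $v\tau$ for all $t$. This difference vanishes almost surely after division by $n$ or by $\sqrt n$, so both claims persist.
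\end{proof}

The continuum limit and the Brownian limit may also be taken together.

\begin{corollary}\label{cor:joint}
If the particle starts on transport and $\delta_n\to0$, then
\[
n^{-1/2}\big(X^{\delta_n}_{ns}-\mu ns\big)_{s\ge0}\;\Longrightarrow\;\sigma B
\]
on the Skorokhod space.
\end{corollary}

\begin{proof}
By \eqref{eq:poisson} and Doob's $L^2$ inequality for $\Pi(x)-x$,
\[
\frac1n\,\E\sup_{s\le t}|X^{\delta_n}_{ns}-X_{ns}|^2\le\frac{4\delta_n^2}{n}\cdot\frac{vnt}{\delta_n}=4vt\,\delta_n\to0 .
\]
Now apply Proposition \ref{prop:wavefront}.
\end{proof}

\subsection{Connection to approximate traveling waves}

Take $n=1/\ep$ in Proposition \ref{prop:wavefront}. For $t>0$ and $y\in\mathbb R$ we obtain
\[
\p\{\ep X_{t/\ep}>\mu t+\ep^{1/2}y\}\;\mathop{\longrightarrow}\limits_{\ep\to0}\;H(y,t):=\p\{\sigma B_t>y\}.
\]
The function $H$ solves $\partial_tH=\frac{\sigma^2}{2}\partial_{yy}H$ with initial data $\chi_{(-\infty,0)}$. So the expected fraction of a labeled cohort lying beyond a given point has the profile of the spreading front found in \cite{reed90}.

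\section{Dynamics of the spatial system}
\label{sec:system}

Now divide the axon into $N$ compartments, and let $Q_i$ and $P_i$ count the particles on and off transport in compartment $i$. Particles enter compartment $1$ on transport at rate $rq_0$. They move independently like $X^\delta$, and they leave when they step out of compartment $N$. The argument below is the familiar partial balance argument for linear networks \cite{K79}\cite{ACK}, arranged so that it involves no summation.

\begin{proposition}\label{prop:equilib}
For $r,q_0,k_1,k_2>0$, the unique stationary distribution of this chain is the law $\pi$ under which all $2N$ counts are independent, with $Q_i\sim Pois(q_0)$ and $P_i\sim Pois(k_2q_0/k_1)$.
\end{proposition}

\begin{proof}
For a state $z=(Q_i,P_i)_{i\le N}$, let $z+e_i$ and $z+e_i'$ be the states with one more particle in compartment $i$, on and off transport respectively. The Poisson weights satisfy
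\[
(Q_i+1)\,\pi(z+e_i)=q_0\,\pi(z),\qquad k_1(P_i+1)\,\pi(z+e_i')=k_2q_0\,\pi(z).
\]
Define the flux of a transition to be its rate times the $\pi$-probability of its starting state. Then every transition in the cycle
\[
z\to z+e_1\to z+e_2\to\cdots\to z+e_N\to z
\]
has flux $rq_0\pi(z)$. Both transitions in the cycle $z+e_i\to z+e_i'\to z+e_i$ have flux $k_2q_0\pi(z)$. Each transition of the chain belongs to exactly one of these cycles, with $z$ the configuration of the particles that take no part in it. Hence the flux into every state equals the flux out, and $\pi$ solves the balance equations.

The chain is irreducible. It does not explode, since finitely many particles enter in finite time and each jumps at a bounded rate. For an irreducible non-explosive chain, a probability distribution solving the balance equations is the unique stationary distribution \cite[Section 3.5]{norris}.
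\end{proof}

\section{Discussion}

The proof of Proposition \ref{prop:wavefront} uses the definition of Brownian motion, elementary properties of the exponential law and of characteristic functions, and the strong law for i.i.d.\ variables. The averaging, martingale and renewal proofs each reduce the problem to a general theorem on convergence of processes, whose proof must be counted as part of theirs. No such theorem is needed here, because the limit is present from the beginning: the particle traces values of a Brownian path, and two clocks with the same mean step $m$ agree to first order.

The earlier coupling constructions use Skorokhod's embedding theorem \cite{GHR}, or the Wiener--Hopf factorization together with moment and tail estimates \cite{NP19}. These papers and \cite{NP20} aim at a different kind of conclusion, the almost sure convergence of a sequence of processes to one fixed limit, with rates in \cite{NP19}\cite{NP20}. We prove no such statement. For convergence in distribution a single construction serves every $n$, and the exact identity $X_t-\mu t=\sigma B(\theta_t)$ removes the need for quantitative bounds.

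The method depends on having two states with exponential waiting times, since this is what matches the displacements of the particle to the increments of Brownian motion at Poisson times. The particular velocities $0$ and $v$ are not important. A particle alternating between velocities $v_0<v_1$, with $v_0$ possibly retrograde, has position $v_0t+X_t$ with $v=v_1-v_0$, so it is covered as well. For more internal states or general waiting times, the martingale and renewal methods remain the appropriate tools.

\end{document}
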